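# The cost of finding a hidden clique in a pseudo-random graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Krivelevich and Sudakov find a clique of size $c\sqrt n$ hidden in $G(n,1/2)$ in time $n^{O(\log(1/c))}$. Their method needs only a few pseudo-random properties of the input. The main one is that almost all common neighborhoods of small sets, including subsets of the clique, obey the eigenvalue bound of a random graph once the clique is discounted. Assuming the randomized Exponential Time Hypothesis, we prove that for graphs with these properties the exponent is optimal up to a constant factor, even if there is no other large clique. More generally, for nondecreasing and easily computable $k$ between $n^\epsilon$ and a small multiple of $\sqrt n$, the time needed is $n^{\Theta(\log(\sqrt n/k))}$, which is superpolynomial when $k=o(\sqrt n)$. With no hypothesis, we construct graphs containing $n^{\Omega(\log(\sqrt n/k))}$ cliques, each with these properties. The lower bound concerns the worst case among pseudo-random inputs, and not the random model itself.

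## 1 Introduction

Let $G(n,1/2,k)$ be the random graph $G(n,1/2)$ with a clique added on $k$ random vertices. Large cliques are very hard to find in arbitrary graphs [17], and Jerrum [19] and Kučera [20] asked for which $k$ they can be found in this model.

Alon, Krivelevich and Sudakov [2] gave a polynomial time algorithm for $k=c\sqrt n$ and every fixed $c>0$. It guesses $2\log_2(1/c)+O(1)$ vertices of the clique and reads off the rest from an eigenvector of the graph induced on their common neighborhood. Faster algorithms have since been found, see, e.g., [9]. The recent ones of Kunisky and Mao [21], who ask for the true trade-off, still have exponent $\log_2(1/c)+O(1)$. The problem, raised in [2], of handling some $k=o(\sqrt n)$ in polynomial time remains open.

On the negative side, there are lower bounds for restricted methods, such as the Metropolis process [19], semidefinite hierarchies [12], [4] and statistical queries [13]. Lower bounds for all algorithms, under worst case assumptions, are known for other inputs. Braverman, Ko, Rubinstein and Weinstein [7] proved a quasi-polynomial bound for distinguishing graphs with a $k$-clique from graphs with no very dense $k$-vertex subgraph. Their result imposes no spectral condition and has no threshold at $\sqrt n$. Feige and Grinberg [11] let an adversary choose where to plant. They proved NP-hardness for independent sets in sparse random graphs, while at density $1/2$ they extended the upper bound of [2].

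Here we ask how far one can get with the properties of the random graph that are used in [2]. We call a clique *typical* if common neighborhoods have the expected size, almost all of them obey the Füredi–Komlós eigenvalue bound outside the clique, and every other vertex is joined to about half of the clique. The precise definition is in Section 2. For $n^\epsilon\le k\le \sqrt n/2$, the method of [2] finds a typical $k$-clique in any graph in time $n^{O(\log(\sqrt n/k))}$. We show that, under the randomized Exponential Time Hypothesis, no algorithm improves this exponent by more than a constant factor. Thus for these inputs $\sqrt n$ is the exact order of the threshold for polynomial time. We know of no earlier lower bound, based on a worst case assumption, that matches the trade-off of [2] on a class of inputs containing almost all of $G(n,1/2,k)$.

The obvious approach is to place a hard instance on $o(\sqrt n)$ vertices of a random graph, where it cannot disturb the norm. This fails near the threshold. The reduction knows these vertices, so it can guess clique vertices cheaply and run the algorithm of [2] itself. We need a hard instance on $kn^{\Omega(1)}$ vertices whose signed adjacency matrix nevertheless has norm not much larger than $k$. We obtain one by arranging its consistency checks so that they form Hadamard matrices.

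Several ingredients are borrowed. Vertices represent answers to queries, as in [10]. Queries return linear combinations of long vectors, as in the work on parameterized clique of Lin [22] and of Lin, Ren, Sun and Wang [23]. Our encoding of a formula is a variant of the vector-valued proof systems of Guruswami, Lin, Ren, Sun and Wu [16], using algebraic geometry codes as in [5]. The pairwise check for a symmetric matrix goes back to Blom [6], and bilinear forms are a classical source of pseudo-random graphs, see, e.g., [1]. What is new is the control of the spectrum, both in the whole graph and in its neighborhoods.

## 2 The main result

Fix $0<\epsilon\le 1/100$. Logarithms are in base 2, $n$ is sufficiently large, $n^\epsilon\le k\le\sqrt n/2$, and
$$\tau=\log(\sqrt n/k).$$
*Almost surely* means with probability tending to 1 as $n\to\infty$.

Let $G$ be a graph on a set $V$ of $n$ vertices. Its signed adjacency matrix $A$ has entries $1$ on edges, $-1$ on non-edges and $0$ on the diagonal. For $S\subset V$, let $N(S)$ be the set of vertices outside $S$ adjacent to all of $S$. We write $\|X\|$ for the operator norm of a matrix $X$, and $X[N]$ for its principal submatrix on $N$.

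Given a $k$-clique $Q$, let $E$ be obtained from $A$ by replacing the block $Q\times Q$ by zeros. A set $S$ is *admissible* if $n/2^{|S|}\ge k^{1+\epsilon}$, and *good* if
$$\|E[N(S)]\|\le(2+\epsilon)\sqrt{n/2^{|S|}}.$$
The clique $Q$ is *typical* if the following three conditions hold.

**(T1)** Every admissible $S$ satisfies $|N(S)|=(1\pm\epsilon)n/2^{|S|}$.

**(T2)** Every set of size at most $(2-\epsilon)\tau$ is good. Moreover, for every admissible size $s$ and every $0\le i\le s$, all but an $\epsilon$-fraction of the $s$-sets with exactly $i$ vertices in $Q$ are good.

**(T3)** Every vertex outside $Q$ has $(1/2\pm\epsilon)k$ neighbors in $Q$.

The graph $G$ is *typical* if it has a typical $k$-clique $Q$ which also satisfies

**(T4)** No clique of $G$ has more than $\epsilon k$ vertices outside $Q$.

By (T3) and (T4), $Q$ is then the unique largest clique. As we note in subsection 2.4, $G(n,1/2,k)$ is almost surely typical. The following is essentially the result of [2].

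**Proposition 2.1** *Given $G$ and $k$, one can find in time $n^{2\tau+O(1)}$ a list of $k$-cliques that includes all the typical ones.*

The *randomized Exponential Time Hypothesis* asserts that for some $\beta>0$, no randomized algorithm with error at most $1/3$ decides 3-SAT on $N$ variables in time $O(2^{\beta N})$.

**Theorem 2.2** *Assume the randomized Exponential Time Hypothesis. There are $\delta,c_0>0$, depending on $\epsilon$, for which the following holds. Let $k=k(n)$ be nondecreasing and computable in time $O(n)$, with $n^\epsilon\le k\le c_0\sqrt n$ for large $n$. Then no randomized algorithm running in time $O(n^{\delta\tau})$ finds, in every typical graph and with probability at least $1/2$, a clique of more than $\epsilon k$ vertices.*

The length of the list in Proposition 2.1 is optimal in the same sense, with no hypothesis.

**Theorem 2.3** *There are $\delta,c_0>0$, depending on $\epsilon$, such that for all large $n$ and $n^\epsilon\le k\le c_0\sqrt n$, some graph on $n$ vertices has at least $n^{\delta\tau}$ typical $k$-cliques.*

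### 2.1 The upper bound and the reduction

**Proof of Proposition 2.1.** Put $s=\lceil2\tau\rceil+14$, which is an admissible size, and $k'=k-s$. For each $s$-set $S$ with $|N(S)|\ge k'$, compute a top unit eigenvector $v$ of $A[N(S)]$. Let $W$ consist of its $k'$ coordinates of largest absolute value. List the set of vertices with at least $3k/4$ neighbors in $W$, if this set is a $k$-clique.

Let $Q$ be typical. By (T2) it has a good $s$-subset $S$. Let $\mathbf 1$ be the indicator vector of $Q\setminus S$. Then $A[N(S)]=\mathbf 1\mathbf 1^T+E'$, where $\|E'\|\le(2+\epsilon)k/128+1\le k/50$. The top eigenvalue $\lambda$ is therefore at least $k'-k/50$. Projecting the eigenvalue equation orthogonally to $\mathbf 1$ shows that the component of $v$ orthogonal to $\mathbf 1$ has norm at most $\|E'\|/\lambda\le1/48$.

Thus, up to sign, $\|v-\mathbf 1/\sqrt{k'}\|\le1/20$, even if $v$ is computed only to within $1/100$. At most $k'/100$ coordinates have error at least $1/(2\sqrt{k'})$, so at most $k'/100$ vertices of $W$ lie outside $Q$. By (T3), the set listed is $Q$. $\Box$

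From now on, a *formula* is a CNF with exactly three literals in each clause, repetitions allowed, in which every variable occurs. A *solution* is a satisfying assignment. Both theorems follow from the next statement.

**Proposition 2.4** *There are $\gamma,c_0>0$, depending on $\epsilon$, and a randomized algorithm with the following property. Given $n$, $k$ with $n^\epsilon\le k\le c_0\sqrt n$, and a formula with at most $\gamma\tau\log n$ clauses, it produces in time $O(n^3)$ a graph $G$ on $n$ vertices such that almost surely:*

(i) *each solution $\sigma$ yields a typical $k$-clique $Q_\sigma$, and these cliques are distinct;*

(ii) *every clique $C$ satisfies $|C|\le\epsilon k$, or $|C\setminus Q_\sigma|\le\epsilon k$ for some solution $\sigma$.*

We first derive the theorems. For Theorem 2.3, take $\lfloor\gamma\tau\log n\rfloor$ clauses $x_i\vee x_i\vee\bar x_i$ on distinct variables. This formula has at least $n^{\gamma\tau/2}$ solutions.

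**Proof of Theorem 2.2.** By [8], the hypothesis remains true, with another constant, for formulas promised to have at most one solution. The sparsification lemma [18] writes a formula on $N$ variables as a disjunction of at most $2^{\zeta N}$ formulas on the same variables, each with $O_\zeta(N)$ clauses, in time $2^{\zeta N}N^{O(1)}$, for any $\zeta>0$. This preserves the promise. Hence for some $\beta>0$, the promise problem with $\ell$ clauses has no randomized algorithm of running time $O(2^{\beta\ell})$.

Put $\delta=\beta\gamma/3$, and decrease $c_0$ so that $\delta\tau\ge3$. Suppose that an algorithm as in the theorem exists. Given a formula with $\ell$ clauses, take the least $n$, beyond a fixed starting point, for which $\gamma\tau(n)\log n\ge\ell$. Since $k$ is nondecreasing, $\tau(n)\le\tau(n-1)+1$, and so $\gamma\tau\log n\le3\ell$ for large $\ell$.

Construct $G$, run the algorithm for its allotted time, and accept if it returns a clique of more than $\epsilon k$ vertices. If there is exactly one solution, then $G$ is almost surely typical. If there is none, then almost surely $G$ has no such clique. Two independent trials therefore decide the formula with error at most $1/3$, in time $O(n^{\delta\tau})=O(2^{\beta\ell})$. This is a contradiction. $\Box$

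### 2.2 The basic construction

We encode solutions as symmetric matrices, which are tested by reading two linear combinations of their rows. The following lemma is proved in subsection 2.5.

**Lemma 2.5** *For every $0<\theta<1$ there is a power of two $q\ge2/\theta$ with the following property. Let $t\ge 2$ be even, $w\ge16$, $F=\mathbb F_q$ and $K=\mathbb F_{q^w}$. For every formula with at most $t^2w/48$ clauses there are*

- *an integer $m$ with $t\le m\le qt$, and an $m$-dimensional $F$-subspace $\mathcal R\subset F^{2\times m}$,*
- *matrices $R_j\in\mathcal R$ and sets $X_j\subset K^{2\times m}$, indexed by a set $J$ with $|J|\le q^3t$,*
- *distinct symmetric matrices $B_\sigma\in K^{m\times m}$, one for each solution $\sigma$,*

*such that the following hold.*

(a) *$R_jB_\sigma\in X_j$ for all $j$ and $\sigma$. Any other symmetric matrix $B$ satisfies $R_jB\in X_j$ for at most $2\theta|J|$ indices $j$.*

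(b) *Let $z:\mathcal R\to F$ be linear and nonzero. For uniform $j\in J$, the law of $z(R_j)$ is a mixture of the uniform law on $F$, with weight at least $1-\theta$, and the point mass at $0$.*

(c) *For every nonzero $b\in K^m$, at most $2\theta|J|$ indices satisfy $R_jb=0$.*

*Given a basis of $K$ over $F$, one can compute the $R_j$ and test membership in $X_j$ in time polynomial in $tw$.*

Apply the lemma with $\theta=\epsilon/8$ and
$$t=2\lfloor\kappa\tau\rfloor,\qquad w=\Big\lfloor\frac{\eta\log n}{t}\Big\rfloor,\qquad \eta=\frac{\epsilon^2}{28q\log q}.$$
Here $\kappa>0$ is small in terms of $\epsilon$ and $q$. We choose $c_0$ last, so $\tau$ may be assumed to exceed any constant depending on $\epsilon,q,\kappa$.

As $t\le\kappa\log n$, a small $\kappa$ ensures that $w\ge16$ and $(w+1)/\eta\le q^{w/2}$. Taking also $\kappa\le1/(8q^2\log q)$, we get
$$|K|^{7m}\le k^{\epsilon/4},\qquad q^m\le2^{\tau/(4q)}\le 2^{\epsilon\tau/4},\qquad \log n\le m\sqrt{|K|}.\tag{1}$$
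Moreover $t^2w/48\ge\gamma\tau\log n$ for $\gamma=\kappa\eta/96$, so the lemma applies to the formula in Proposition 2.4.

For vectors or matrices $x,y$ of the same shape over $K$, let $x\cdot y$ be the sum of the products of corresponding entries. Put $\langle x,y\rangle=\mathrm{Tr}_{K/F}(x\cdot y)$. Note that both fields have characteristic two.

A *query* is a triple $(j,y,a)\in J\times K^{2\times m}\times K^m$. The number of queries is $k_0=|J||K|^{3m}$. A *label* is a tuple $(j,y,a;x,z,b)$, consisting of a query together with $x\in X_j$, a linear map $z:\mathcal R\to F$, and $b\in K^m$. Let $\Omega$ be the set of labels. By (1),
$$k_0,\ |\Omega|\ \le\ |J|q^m|K|^{6m}\le k^{\epsilon/4}.$$
For a solution $\sigma$, let $\Omega_\sigma$ consist of the $k_0$ labels, one for each query, with
$$x=R_jB_\sigma,\qquad z(R)=\langle RB_\sigma,y\rangle,\qquad b=B_\sigma a.\tag{2}$$

For labels $u=(j,y,a;x,z,b)$ and $v=(j',y',a';x',z',b')$, define three checks:
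$$d(u,v)=\langle x,y'\rangle+z'(R_j),\qquad e(u,v)=a\cdot b'+a'\cdot b,\qquad e^*(u,v)=xa'+R_jb'.$$
They take values in $F$, $K$ and $K^2$, respectively. Define $\phi$ on $F$ by $\phi(0)=1$, $\phi(1)=-1$, and $\phi=0$ elsewhere. Define $\psi$ on $K$ by $\psi(0)=1$, and $\psi=-1/(|K|-1)$ elsewhere. Put
$$M_0(u,v)=\phi(d(u,v))\,\phi(d(v,u))\,\psi(e(u,v))\,\mathbf 1[e^*(u,v)=e^*(v,u)=0].$$
Two distinct labels *conflict* if they differ only in $z$. Let $M(u,v)=-1$ for conflicting labels, and $M(u,v)=M_0(u,v)$ otherwise. The matrix $M$ is symmetric, with entries in $[-1,1]$.

**Construction**

1. Give each query a weight $\lfloor k/k_0\rfloor$ or $\lceil k/k_0\rceil$, so that the weights sum to $k$.
2. For each label $u$, take a class $V_u$ of vertices whose size is the weight of its query. Let $Z$ be the disjoint union of the classes, and add $n-|Z|$ further vertices.
3. Let $\bar M$ be the $n\times n$ matrix equal to $M(u,v)$ on $V_u\times V_v$ and to $0$ outside $Z\times Z$.
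4. Join each pair of distinct vertices independently with probability $(1+\mu)/2$, where $\mu$ is its entry in $\bar M$.

Put $f=\lceil k/k_0\rceil$. Then $fk_0=(1+o(1))k$ and $|Z|\le k^{1+\epsilon/4}$. The construction takes time $O(n^3)$. Here we round the probabilities to within $n^{-3}$, which changes the law of $G$ by $o(1)$ in total variation.

### 2.3 The properties of the matrix $M$

We first show that the norm of $M$ is not much larger than $k_0$, although $M$ has far more than $k_0$ rows.

**Lemma 2.6** $\|M\|\le2q^mk_0$.

**Proof.** Write $\mathrm{Tr}$ for the trace to $\mathbb F_2$, from either field. Each factor of $M_0$ is an average of characters:

- $\phi(d)$ is the average of $(-1)^{\mathrm{Tr}(\lambda d)}$ over all $\lambda\in F$ of trace $1$;
- $\psi(e)$ is the average of $(-1)^{\mathrm{Tr}(\mu e)}$ over all nonzero $\mu\in K$;
- $\mathbf 1[e^*=0]$ is the average of $(-1)^{\mathrm{Tr}(\nu\cdot e^*)}$ over all $\nu\in K^2$.

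Thus $M_0$ is an average of sign matrices indexed by $\lambda,\lambda',\mu\ne0$ and $\nu,\nu'$. Fix one of them, and split its rows and columns into blocks according to $(j,z)$.

Up to signs of rows and columns, each block is a submatrix of the matrix indexed by $(x,y,a,b)\in K^{6m}$ with entries $(-1)^{\mathrm{Tr}\,\omega}$, where
$$\omega=\lambda\,x\cdot y'+\lambda'\,x'\cdot y+\mu(a\cdot b'+a'\cdot b)+\nu\cdot xa'+\nu'\cdot x'a.$$
This bilinear form is nondegenerate. Indeed, suppose it vanishes for all $(x',y',a',b')$. The coefficients of $y'$ and $b'$ give $x=0$ and $a=0$. Those of $x'$ and $a'$ then give $y=0$ and $b=0$.

The full matrix is therefore a Hadamard matrix, of norm $|K|^{3m}$. There are $|J|q^m$ blocks in each row and column, so $\|M_0\|\le q^mk_0$. Finally, each row of $M-M_0$ has at most $q^m$ nonzero entries, each at most 2 in absolute value. Hence $\|M-M_0\|\le2q^m\le q^mk_0$. $\Box$

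Fix a solution $\sigma$. For a label $v$, let $\Delta x,\Delta z,\Delta b$ be the differences between its last three components and those prescribed by (2). If $u\in\Omega_\sigma$ has query $(j,y,a)$, then substitution and the symmetry of $B_\sigma$ give
$$\begin{gathered}d(u,v)=\Delta z(R_j),\qquad d(v,u)=\langle\Delta x,y\rangle,\qquad e(u,v)=a\cdot\Delta b,\\ e^*(u,v)=R_j\Delta b,\qquad e^*(v,u)=(\Delta x)a.\end{gathered}\tag{3}$$
In particular, $M=1$ on $\Omega_\sigma\times\Omega_\sigma$. The labels $v\notin\Omega_\sigma$ are of two kinds.

*First kind:* $\Delta x\ne0$ or $\Delta b\ne0$. There is then a hyperplane of $K^m$, depending on $v$, such that $|M(u,v)|\le1/(|K|-1)$ whenever $a$ lies outside it.

*Second kind:* only $\Delta z$ is nonzero. Then $M(u,v)=\phi(\Delta z(R_j))$, except for the single $u\in\Omega_\sigma$ conflicting with $v$, for which $M(u,v)=-1$.

For both kinds, using Lemma 2.5(b) for the second, we obtain
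$$\Big|\sum_{u\in\Omega_\sigma}M(u,v)\Big|\le2\theta k_0\qquad(v\notin\Omega_\sigma).\tag{4}$$

The next lemma will show that random clique vertices thin out all the other classes at nearly the random rate.

**Lemma 2.7** *Let $i\le\log n$, and let $u_1,\ldots,u_i$ be independent uniform elements of $\Omega_\sigma$. With probability at least $1-\epsilon/4$,*
$$\prod_{l=1}^i(1+M(u_l,v))\le2^\tau\quad\text{for all }v\notin\Omega_\sigma.$$

**Proof.** We may assume that $i>\tau$. Let $(j_l,y_l,a_l)$ be the query of $u_l$.

For $v$ of the second kind, the product vanishes as soon as $\Delta z(R_{j_l})=1$ for some $l$. By Lemma 2.5(b), each $l$ has this property with probability at least $1/(2q)$. There are fewer than $q^m$ nonzero functionals. By (1), the probability that one of them never takes the value 1 is at most $q^m\exp(-\tau/(2q))\le2^{-\tau/(4q)}\le\epsilon/8$.

For the first kind, the probability that some hyperplane contains $4m$ of the vectors $a_l$ is at most
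$$|K|^m\binom{i}{4m}|K|^{-4m}\le|K|^m\Big(\frac{i}{m|K|}\Big)^{4m}\le|K|^{-m}\le\epsilon/8,$$
again by (1). If there is no such hyperplane, the product is at most $2^{4m}(1+1/(|K|-1))^i\le2^{5m}\le2^\tau$. $\Box$

**Lemma 2.8** *Suppose that $\Gamma\subset\Omega$, $|\Gamma|>4\theta k_0$, and $M=1$ on $\Gamma\times\Gamma$. Then $\Gamma\subset\Omega_\sigma$ for some solution $\sigma$.*

**Proof.** No two labels of $\Gamma$ conflict, and all $u,v\in\Gamma$ satisfy
$$e(u,v)=0,\qquad e^*(u,v)=0,\qquad d(u,v)=d(v,u)\in\{0,1\}.$$
Let $J'$ be the set of indices $j$ occurring in $\Gamma$, and let $\Lambda\subset K^{2m}$ be the $K$-span of the pairs $(a,b)$ occurring in it. The nondegenerate form $e$ vanishes on $\Lambda\times\Lambda$, so $\dim\Lambda\le m$.

Fix $j\in J'$, and split the labels of $\Gamma$ with this index into two parts according to $\mathrm{Tr}\,z(R_j)$. Within a part, $d(u,v)=d(v,u)$ implies $\mathrm{Tr}(x\cdot y'+x'\cdot y)=0$. This is a nondegenerate form on an $\mathbb F_2$-space of size $|K|^{4m}$, so each part contains at most $|K|^{2m}$ different pairs $(x,y)$. As there are no conflicts, the other components of a label of $\Gamma$ determine $z$. Hence
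$$|\Gamma|\le2|J'||K|^{2m}|\Lambda|.$$
The assumption on $|\Gamma|$ now gives $\dim\Lambda=m$ and $|J'|>2\theta|J|$.

By linearity, any label of $\Gamma$ with components $j$ and $x$ satisfies $xa=R_jb$ for all $(a,b)\in\Lambda$. By Lemma 2.5(c), $\Lambda$ contains no nonzero vector $(0,b)$. Thus $\Lambda=\{(a,Ba):a\in K^m\}$ for some matrix $B$, which is symmetric because $e$ vanishes on $\Lambda\times\Lambda$. Every label of $\Gamma$ then has $x=R_jB$, so $R_jB\in X_j$ for all $j\in J'$. By Lemma 2.5(a), $B=B_\sigma$ for a solution $\sigma$.

All labels of $\Gamma$ therefore have $\Delta x=0$ and $\Delta b=0$. If one of them has $\Delta z\ne0$, the check $d$ gives $\Delta z(R_j)\in\{0,1\}$ for all $j\in J'$. By Lemma 2.5(b), $|J'|\le(\theta+2/q)|J|\le2\theta|J|$, a contradiction. $\Box$

### 2.4 The properties of the graph

We use two known facts about a symmetric $N\times N$ matrix with zero diagonal and independent entries above it. If the entries are centered and bounded by a constant, the norm is almost surely $O(\sqrt N)$ (see [25], Section 4.4). If they are uniform signs, then for every fixed $\zeta>0$ the norm exceeds $(2+\zeta)\sqrt N$ with probability $\exp(-\Omega(N))$, by [14] and [3].

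For $S\subset V$ and a label $v$, let $\pi_S(v)$ be the product of $1+M(u,v)$ over the labels $u$ of the vertices of $S\cap Z$, counted with multiplicity. A vertex of $V_v\setminus S$ lies in $N(S)$ with probability $2^{-|S|}\pi_S(v)$.

**Lemma 2.9** *Almost surely, every admissible set $S$, with $s=|S|$, satisfies:*

(a) $|N(S)|=(1+o(1))n/2^s$;

(b) $\|(A-\bar M)[N(S)]\|\le(2+\epsilon/2)\sqrt{n/2^s}$;

(c) $|N(S)\cap V_v|\le2f2^{-s}\pi_S(v)+\log^3n$ *for all* $v\in\Omega$.

**Proof.** There are $2^{O(\log^2n)}$ admissible sets. For each of them, $n/2^s\ge n^\epsilon$ and $|Z|=o(n/2^s)$. Part (a) follows from Chernoff's bound applied to $|N(S)\setminus Z|$. For (c), a binomial variable of mean $\mu$ exceeds $2\mu+\log^3n$ with probability $\exp(-\Omega(\log^3n))$.

For (b), let $A_0$ be obtained from $A$ by replacing the off-diagonal entries in $Z\times Z$, symmetrically, by fresh uniform signs. The matrix $A-\bar M-A_0$ is supported on $Z\times Z$. Its diagonal is bounded, and the entries above it are independent, centered and bounded. Almost surely its norm is $O(\sqrt{|Z|})=o(\sqrt{n/2^s})$.

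Now fix $S$ and expose the pairs of $G$ that meet $S$. This determines $N(S)$, and leaves the entries above the diagonal of $A_0[N(S)]$ independent uniform signs. When (a) holds, the norm of this matrix exceeds $(2+\epsilon/4)\sqrt{|N(S)|}$ with probability $\exp(-\Omega(n^\epsilon))$. A union bound completes the proof. $\Box$

The proofs of (a) and (b) also apply to $G(n,1/2,k)$, with $Z=Q$ and $\bar M=1$ on $Q\times Q$. They show that in this model (T1) holds and all admissible sets are good, almost surely. Since (T3) and (T4) are standard there, $G(n,1/2,k)$ is almost surely typical.

**Proof of Proposition 2.4.** Assume the conclusions of Lemma 2.9. For a solution $\sigma$, let $Q=Q_\sigma$ be the union of the classes $V_u$ with $u\in\Omega_\sigma$. By (3) it is a $k$-clique. Different solutions give different cliques, since the matrices $B_\sigma$ are distinct.

Property (T1) is Lemma 2.9(a). By (4), each vertex outside $Q$ has $(1/2\pm\theta)k+o(k)$ neighbors in $Q$ in expectation. It violates (T3) with probability $\exp(-\Omega(k))$. There are only $2^{O(\log^2n)}$ solutions, so almost surely (T3) holds for all of them.

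For (T2), we claim that an admissible $s$-set $S$ is good whenever
$$\pi_S(v)\le2^{(2-\epsilon)\tau}\quad\text{for all }v\notin\Omega_\sigma.\tag{5}$$
Let $M'$ and $\bar M'$ be obtained from $M$ and $\bar M$ by zeroing the blocks $\Omega_\sigma\times\Omega_\sigma$ and $Q\times Q$. Then
$$E=(A-\bar M)+\bar M'+I_Q,\tag{6}$$
where $I_Q$ is the diagonal indicator matrix of $Q$.

Let $D$ be the diagonal matrix with entries $|N(S)\cap V_v|$, and let $f_*\le f$ be its largest entry outside $\Omega_\sigma$. The norm of $\bar M'[N(S)]$ equals that of $D^{1/2}M'D^{1/2}$. In the latter, the block outside $\Omega_\sigma$ has norm at most $f_*\|M\|$. The two off-diagonal blocks together have norm at most $\sqrt{ff_*}\,\|M\|$. By Lemma 2.9(c) and (5),
$$\|\bar M'[N(S)]\|\le2\|M\|\sqrt{ff_*}\le3f\|M\|\,2^{(1-\epsilon/2)\tau-s/2}+2\|M\|\sqrt{f\log^3n}.$$

By Lemma 2.6 and (1), $f\|M\|\le3\cdot2^{\epsilon\tau/4}k$. As $2^\tau k=\sqrt n$, the first term is at most
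$$9\cdot2^{-\epsilon\tau/4}\sqrt{n/2^s}\le\frac\epsilon4\sqrt{n/2^s}.$$
Since $\|M\|\le|\Omega|\le k^{\epsilon/4}$, the second term is at most $2k^{1/2+\epsilon/4}\log^{3/2}n=o(\sqrt{n/2^s})$. Together with (6) and Lemma 2.9(b), this proves the claim.

Condition (5) always holds if $s\le(2-\epsilon)\tau$. Next, let $S$ be a random $s$-set with exactly $i$ vertices in $Q$. Its other vertices meet $Z$ with probability at most $s|Z|/(n-k)=o(1)$. List the $i$ vertices in random order. Any given sequence of labels then has probability at most $(f/(k-i))^i=(1+o(1))k_0^{-i}$. By Lemma 2.7, (5) fails with probability at most $\epsilon/4+o(1)$. This proves (T2), and hence (i).

For (ii), put $L=\lceil10\log n\rceil$. If $M(u,v)\ne1$, each pair in $V_u\times V_v$ is an edge with probability at most $2/3$. Since $n^{2L}(2/3)^{L^2}=o(1)$, almost surely no copy of $K_{L,L}$ has one side in $V_u$ and the other in $V_v$ for any such $u,v$, possibly equal. Also, almost surely $V\setminus Z$ has no clique of size $3\log n$.

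Given a clique $C$, let $\Gamma=\{u:|C\cap V_u|\ge2L\}$. Then $M=1$ on $\Gamma\times\Gamma$, and at most $2L|\Omega|+3\log n=o(k)$ vertices of $C$ lie outside the classes of $\Gamma$. By Lemma 2.8, either $|C\setminus Q_\sigma|=o(k)$ for some $\sigma$, or $|C|\le4\theta k_0f+o(k)\le\epsilon k$. $\Box$

### 2.5 Encoding the formula

It remains to prove Lemma 2.5. Identify $K$ with $F^w$ as a vector space. We first express the formula by conditions on single rows of a symmetric matrix. The routing is the usual one for three-stage Clos networks.

**Lemma 2.10** *Given a formula with $\ell\le t^2w/48$ clauses, one can construct, in time polynomial in $tw$, polynomial maps $\Phi_1,\ldots,\Phi_t:F^{tw}\to F^{tw}$ of degree at most three with the following property. The solutions are in bijection with the symmetric matrices $H\in K^{t\times t}$ whose rows satisfy $\Phi_i(H_i)=0$ for all $i$.*

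**Proof.** Each entry $H_{il}=H_{li}$ consists of $w$ *cells* with values in $F$. Divide the clauses evenly among the first $t/2$ rows, and let $r(o)$ be the row of an occurrence $o$ of a variable. Each row receives at most $d=3\lceil2\ell/t\rceil$ occurrences.

Order the occurrences of each variable cyclically, and let $o^+$ follow $o$. Form a bipartite multigraph with an edge from a left copy of $r(o)$ to a right copy of $r(o^+)$ for every $o$. By König's theorem it has a proper edge coloring with $d$ colors, which can be found in polynomial time. Divide the colors evenly among the last $t/2$ rows, and let $r'(o)$ be the row receiving the color of $o$.

Reserve a cell $\xi_o$ in the entry $(r(o),r'(o))$, and a cell $\xi'_o$ in the entry $(r(o^+),r'(o))$. No entry needs more than $2\lceil2d/t\rceil\le24\ell/t^2+8\le w$ cells. Impose the following equations.

- Row $r'(o)$ requires $\xi_o=\xi'_o$, and row $r(o^+)$ requires $\xi'_o=\xi_{o^+}$.
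- For a clause with literal values $l_1,l_2,l_3$, each of the form $\xi_o$ or $1+\xi_o$, its row requires
$$l_1^2=l_1,\qquad l_2^2=l_2,\qquad(l_3+1)\big(l_3+(1+l_1)(1+l_2)\big)=0.$$
These hold exactly when the three values are Boolean and not all zero.
- Every row requires its unreserved cells to vanish.

The matrices satisfying these equations correspond bijectively to the solutions. No row has more equations than its $tw$ cells. Padding with zeros gives the maps $\Phi_i$. $\Box$

**Proof of Lemma 2.5.** Let $q=r^2$, where $r$ is a power of two with $r-1\ge12/\theta$. The $\nu$-th function field in the tower of Garcia and Stichtenoth [15] over $F$ has genus less than $r^\nu$, a rational place $p_\infty$, and a set $P$ of $(r-1)r^\nu$ further rational places. Take the least $\nu\ge1$ with $r^\nu\ge t$, so that $|P|\le qt$.

Let $U$ be the space of functions on $P$ obtained by evaluating the Riemann–Roch space of the divisor $3r^\nu p_\infty$. It contains the constants, and a basis of it can be computed in time polynomial in $t$ [24]. Let $U_4\supset U$ be the span of all products of four members of $U$. A nonzero member of $U_4$ has at most $12r^\nu\le\theta|P|$ zeros.

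Fix distinct $p_1,\ldots,p_t\in P$. By the Riemann–Roch theorem there are $h_1,\ldots,h_t\in U$ with $h_i(p_i)=1$ and $h_i(p_l)=0$ for $l\ne i$. Put $m=\dim U_4$, so that $t\le m\le qt$. Let $g_1,\ldots,g_{m-t}$ be a basis of the subspace of $U_4$ vanishing at all the $p_i$. Write $h(p)$ and $g(p)$ for the row vectors of values at $p$, and put $\Phi_p=\sum_ih_i(p)\Phi_i$.

Let $\mathcal R$ consist of the $2\times m$ matrices over $F$ whose first row is supported on the first $t$ columns, and whose second row is supported on the others. Let $J=P\times F^2$. For $j=(p,\alpha_1,\alpha_2)$ define
$$R_j=\begin{pmatrix}\alpha_1h(p)&0\\0&\alpha_2g(p)\end{pmatrix},\qquad X_j=\left\{\begin{pmatrix}\alpha_1x&\alpha_1x'\\ \alpha_2\Phi_p(x)&0\end{pmatrix}:x\in K^t,\ x'\in K^{m-t}\right\}.$$

Write a symmetric matrix as $B=\begin{pmatrix}H&Y^T\\Y&Y'\end{pmatrix}$, with $H$ of order $t$. The equations
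$$\Phi_p(h(p)H)=g(p)Y,\qquad g(p)Y'=0\tag{7}$$
imply $R_jB\in X_j$, and are equivalent to it when $\alpha_1\alpha_2\ne0$. As functions of $p$, all $F$-coordinates of the terms in (7) lie in $U_4$.

Suppose that $H$ corresponds to a solution $\sigma$. Then $\Phi_p(h(p)H)$ vanishes at every $p_i$, where it equals $\Phi_i(H_i)$. Hence there is exactly one pair $Y,Y'$ satisfying (7) for all $p$, and it has $Y'=0$. This defines $B_\sigma$.

Conversely, suppose that $R_jB\in X_j$ for more than $2\theta|J|$ indices. At most $(2/q)|J|\le\theta|J|$ indices have $\alpha_1\alpha_2=0$. So (7) holds at more than $\theta|P|$ points, and therefore at all of them. Taking $p=p_i$ gives $\Phi_i(H_i)=0$, and thus $B=B_\sigma$ for some $\sigma$. This proves (a).

For a nonzero functional $z$ we have $z(R_j)=\alpha_1z_1(p)+\alpha_2z_2(p)$, where $z_1$ is a combination of the $h_i$ and $z_2$ is a combination of the $g_l$. Both families are linearly independent, so $z_1$ and $z_2$ are not both zero. Except at their at most $\theta|P|$ common zeros, $z(R_j)$ is uniform given $p$. This proves (b).

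Finally, let $b\in K^m$ be nonzero. Applying a suitable $F$-linear map $K\to F$ to its entries gives a nonzero $b_0\in F^m$. The sum of the two entries of $Rb_0$ is a nonzero functional of $R\in\mathcal R$, and it vanishes whenever $Rb=0$. Thus (c) follows from (b). $\Box$

## 3 Concluding remarks

Under the randomized Exponential Time Hypothesis, a polynomial time algorithm for $G(n,1/2,k)$ with $k=o(\sqrt n)$, in the range of Theorem 2.2, must fail on some typical graphs. Its analysis must therefore use more than (T1)–(T4). The hard graphs are close to the random model: all pairs not contained in $Z$, a set of at most $k^{1+\epsilon/4}$ vertices, are independent fair coins.

Condition (T2) allows a small fraction of exceptional sets of size above $(2-\epsilon)\tau$. This suits the analysis in [2], which examines the spectrum for one fixed subset of the clique. Our proof uses this freedom, for instance for sets contained in a single class $V_u$. It would be interesting to decide whether Theorem 2.2 holds when every admissible set is required to be good. One could also try to strengthen (T4) so as to exclude dense $k$-vertex subgraphs outside $Q$, which our construction does not do.

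We have made no attempt to optimize $\delta$. Determining the leading constant in the exponent for typical graphs, presumably under a stronger hypothesis, remains open.

## References

[1] N. Alon and M. Krivelevich, *Constructive bounds for a Ramsey-type problem*, Graphs Combin. 13 (1997), 217–225.

[2] N. Alon, M. Krivelevich and B. Sudakov, *Finding a large hidden clique in a random graph*, Random Structures and Algorithms 13 (1998), 457–466.

[3] N. Alon, M. Krivelevich and V. H. Vu, *On the concentration of eigenvalues of random symmetric matrices*, Israel J. Math. 131 (2002), 259–267.

[4] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin, *A nearly tight sum-of-squares lower bound for the planted clique problem*, SIAM J. Comput. 48 (2019), 687–735.

[5] E. Ben-Sasson, Y. Kaplan, S. Kopparty, O. Meir and H. Stichtenoth, *Constant rate PCPs for circuit-SAT with sublinear query complexity*, J. ACM 63 (2016).

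[6] R. Blom, *An optimal class of symmetric key generation systems*, Proc. EUROCRYPT (1984), 335–338.

[7] M. Braverman, Y. K. Ko, A. Rubinstein and O. Weinstein, *ETH hardness for densest-k-subgraph with perfect completeness*, Proc. 28th ACM-SIAM SODA (2017), 1326–1341.

[8] C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi, *The complexity of Unique k-SAT: an isolation lemma for k-CNFs*, J. Comput. System Sci. 74 (2008), 386–393.

[9] Y. Deshpande and A. Montanari, *Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time*, Found. Comput. Math. 15 (2015), 1069–1128.

[10] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, *Interactive proofs and the hardness of approximating cliques*, J. ACM 43 (1996), 268–292.

[11] U. Feige and V. Grinberg, *How to hide a clique?*, arXiv:2004.12258.

[12] U. Feige and R. Krauthgamer, *The probable value of the Lovász–Schrijver relaxations for maximum independent set*, SIAM J. Comput. 32 (2003), 345–370.

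[13] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao, *Statistical algorithms and a lower bound for detecting planted cliques*, J. ACM 64 (2017).

[14] Z. Füredi and J. Komlós, *The eigenvalues of random symmetric matrices*, Combinatorica 1 (1981), 233–241.

[15] A. Garcia and H. Stichtenoth, *On the asymptotic behaviour of some towers of function fields over finite fields*, J. Number Theory 61 (1996), 248–273.

[16] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu, *Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH*, arXiv:2404.08870.

[17] J. Håstad, *Clique is hard to approximate within $n^{1-\epsilon}$*, Acta Math. 182 (1999), 105–142.

[18] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. 63 (2001), 512–530.

[19] M. Jerrum, *Large cliques elude the Metropolis process*, Random Structures and Algorithms 3 (1992), 347–359.

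[20] L. Kučera, *Expected complexity of graph partitioning problems*, Discrete Applied Math. 57 (1995), 193–212.

[21] D. Kunisky and S. Mao, *Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques*, arXiv:2609.24780.

[22] B. Lin, *Constant approximating k-Clique is W[1]-hard*, arXiv:2102.04769.

[23] B. Lin, X. Ren, Y. Sun and X. Wang, *On lower bounds of approximating parameterized k-Clique*, arXiv:2111.14033.

[24] K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth and V. Deolalikar, *A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound*, IEEE Trans. Inform. Theory 47 (2001), 2225–2241.

[25] R. Vershynin, **High-Dimensional Probability**, Cambridge University Press, 2018.
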